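# A Short Proof of the Delay Formula for Two-Sensor Fault Detection with Information Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajagopal, Nguyen, Coleri Ergen and Varaiya gave asymptotic formulas for the detection delay of two sensors that share a data link and exchange one bit. This paper gives a short, self-contained proof for all positive moments of the delay. We assume independent geometric failure times, conditionally independent scores, and positive finite Kullback–Leibler information on each link. The proof compares each test statistic with a random walk, path by path, and uses no false alarm estimate. The formula for the first sensor always holds under these assumptions. The formula for the second holds as printed except in one degenerate case, where we show that it fails and correct it. That case cannot occur when the pre-change and post-change laws are mutually absolutely continuous, as they are for Gaussian scores.

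## 1. Introduction

Two sensors each watch a private stream of scores and a stream common to both. A private stream changes its distribution when its owner fails. The common stream changes at the earlier of the two failures. In the procedure of Rajagopal et al. [1], each sensor uses both of its streams until the other announces a failure, and from then on uses only its private stream.

The main result of [1], Theorem 4.4, expresses each moment of the delay as a weighted average of two single-change delays, one with the common stream and one without. The difficulty appears to be that the two tests are dependent, and that the choice between them is made by a race whose outcome varies with the threshold.

The idea of our proof is to postpone taking expectations. After a failure, the logarithm of each of the failed sensor's statistics stays within a finite random distance of a random walk. The strong law then determines every stopping time to first order on almost every path, whichever sensor wins the race. Markov's inequality justifies taking expectations at the end.

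One further point needs care. The two formulas in [1] use the same weight, which is correct only if the race rarely ends in a tie. We prove that it does, except when both private log-likelihood ratios equal the same constant after the change.

Section 2 discusses earlier work. Section 3 fixes the model, which has geometric failure times and positive finite information on each link. Section 4 states the performance guarantees, and Section 5 proves them. The delay theorem needs only Sections 5.1, 5.3 and 5.4. Section 6 gives examples.

## 2. Related Work

The procedure and the three theorems below are due to [1], which defers their proofs to a report [3]. The closest later work is the long version [2], whose Theorem 5 is the delay formula. That paper assumes finite divergences in both directions, together with further technical conditions. Its analysis rests on detailed comparisons of stopping times, including large deviation estimates for the confusion probability. It also proves rate and optimality results that we do not address. We have not examined the proofs in [3] or in the proof section of [2], so our comparison rests on the statements and descriptions in [1] and [2].

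For a single change point, the threshold rule is Shiryaev's [4]. Tartakovsky and Veeravalli [5] obtained all its delay moments under finite information. The treatment in [6, Section 3] has two halves: a lower bound for all rules that meet a false alarm constraint, and an upper bound obtained by cutting time into cycles. Amini and Nguyen [7] analyze posterior rules on general graphs by concentration inequalities, assuming bounded log-likelihood ratios. We use none of these results.

Our tools are classical. Almost sure convergence followed by uniform integrability is the standard approach to first passage times [8], and it was applied to change diagnosis in [9], [10]. The representation of the log Shiryaev statistic as a random walk plus a convergent term appears in [5]. The overshoot estimate in Section 5.3 is the usual renewal argument [8], and the Fourier estimate there is Esseen's [11]. Both are proved below. Our contribution is the pathwise reduction of the interacting rule to these elementary facts, and the exact treatment of ties.

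## 3. Problem statement

### 3.1. Set-up and underlying assumptions

Time is counted in blocks. We make the following assumptions throughout.

- The failure times $\lambda_1,\lambda_2\in\{1,2,\dots\}$ are independent, with $\mathbb P(\lambda_u>n)=e^{-dn}$ and $0<d<\infty$. We put $\rho=1-e^{-d}$.
- Given the failure times, the scores $X_n,Y_n,Z_n$, $n\ge1$, are independent. The change times of $X$, $Y$ and $Z$ are $\lambda_1$, $\lambda_2$ and $\min(\lambda_1,\lambda_2)$. Link $V$ has density $f_0^V$ before its change time and $f_1^V$ from that time on.
- Each link has information $q(V)=\int f_1^V\log(f_1^V/f_0^V)\in(0,\infty)$.

Write $\ell^V=f_1^V/f_0^V$. Since $q(V)<\infty$, this ratio is almost surely finite under both densities.

Call the model **degenerate** if $\log\ell^X$ under $f_1^X$ and $\log\ell^Y$ under $f_1^Y$ are almost surely equal to one and the same constant. In that case $\int_{\{f_1^X>0\}}f_0^X=e^{-q(X)}<1$. So a model in which $f_0^X$ and $f_1^X$ are mutually absolutely continuous is never degenerate. This covers the Gaussian scores of [1] and the assumptions of [2].

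### 3.2. Performance metrics

*Definition 1 (False alarm).* For a rule $\nu$ that monitors the failure time $\lambda$, let $\mathrm{PFA}(\nu)=\mathbb P(\nu<\lambda)$.

An alarm at time $\lambda$ thus counts as correct, as in [2]. The definition in [1] is printed with $\le$. Section 6 explains why the false alarm bound needs the strict inequality. The delay theorem is unaffected by this choice.

*Definition 2 (Delay).* For $m>0$, let

$$D_m(\nu)=\mathbb E[(\nu-\lambda)^m\mid\nu\ge\lambda].$$

The paper [1] also writes the delay as $\sum_k\mathbb P(\lambda=k)D_m^{(k)}(\nu)$, where $D_m^{(k)}(\nu)=\mathbb E[(\nu-k)^m\mid\lambda=k,\ \nu\ge k]$. These two expressions need not be equal, so we prove the theorem for both. We set $D_m^{(k)}=0$ when its conditioning event is null.

## 4. Two Sensor Online Detection

### 4.1. Background

For a set of links, let $L_n$ be the product of their likelihood ratios at time $n$. Its Shiryaev statistic, computed as in Table I of [1], is

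$$\Lambda_0=0,\qquad \Lambda_n=e^{d}L_n(\Lambda_{n-1}+\rho).\tag{1}$$

If all these links change at one geometric time $\lambda$, Bayes' rule shows that $\Lambda_n$ is the posterior odds of $\{\lambda\le n\}$. For $0<\alpha<1/2$, the associated rule is

$$\nu=\inf\{n:\Lambda_n\ge e^b\},\qquad b=\log\frac{1-\alpha}{\alpha}.$$

As $\alpha\to0$ we have $b\sim|\log\alpha|$.

### 4.2. Detection with information exchange

The procedure is built from four such rules.

| Rule | Links | Failure time $\lambda$ | Rate $a$ |
|---|---|---|---|
| $\nu_1$ | $X,Z$ | $\lambda_1$ | $a_1=q(X)+q(Z)+d$ |
| $\tilde\nu_1$ | $X$ | $\lambda_1$ | $\tilde a_1=q(X)+d$ |
| $\nu_2$ | $Y,Z$ | $\lambda_2$ | $a_2=q(Y)+q(Z)+d$ |
| $\tilde\nu_2$ | $Y$ | $\lambda_2$ | $\tilde a_2=q(Y)+d$ |

The sensors stop at

$$\bar\nu_1=\begin{cases}\nu_1,&\nu_1\le\nu_2,\\ \max(\tilde\nu_1,\nu_2),&\nu_1>\nu_2,\end{cases}\qquad
\bar\nu_2=\begin{cases}\nu_2,&\nu_2\le\nu_1,\\ \max(\tilde\nu_2,\nu_1),&\nu_2>\nu_1.\end{cases}\tag{2}$$

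Both are stopping times for the filtration generated by all the scores.

### 4.3. Performance Analysis

*Definition 3 (Confusion probability).* Let $\xi_1=\mathbb P(\bar\nu_1\le\bar\nu_2,\ \lambda_2\le\bar\nu_1\le\lambda_1)$, and define $\xi_2$ symmetrically.

The following are Theorems 4.2–4.4 of [1], under the assumptions of Section 3.1. The constant in the first is $3$ in [1].

**Theorem 1 (False alarm).** For $u=1,2$, $\ \mathrm{PFA}(\bar\nu_u)\le2\alpha+\xi_u$.

**Theorem 2 (Regularity).** For $u=1,2$, $\ \xi_u\to0$ as $\alpha\to0$.

**Theorem 3 (Delay).** Let $m>0$ and $\delta_\alpha=\mathbb P(\nu_1>\nu_2)$. As $\alpha\to0$,

$$D_m(\bar\nu_1)\sim(1-\delta_\alpha)\left[\frac{|\log\alpha|}{a_1}\right]^m+\delta_\alpha\left[\frac{|\log\alpha|}{\tilde a_1}\right]^m.\tag{3}$$

The companion formula

$$D_m(\bar\nu_2)\sim\delta_\alpha\left[\frac{|\log\alpha|}{a_2}\right]^m+(1-\delta_\alpha)\left[\frac{|\log\alpha|}{\tilde a_2}\right]^m\tag{4}$$

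holds if and only if the model is not degenerate. In every case, (4) holds with $\mathbb P(\nu_1\ge\nu_2)$ in place of $\delta_\alpha$.

## 5. Proofs

### 5.1. Comparison with a random walk

Fix one of the four rules $\nu$, with its failure time $\lambda$ and rate $a$. Let $\mathcal G$ be generated by $\lambda_1$, $\lambda_2$ and all scores before time $\lambda$.

From time $\lambda$ on, every link used by $\nu$ has changed, whatever the other sensor does. Hence the variables

$$\eta_j=d+\log L_{\lambda+j-1},\qquad j\ge1,$$

are i.i.d. with mean $a$ and are independent of $\mathcal G$. Put $S_0=0$ and $S_j=\eta_1+\dots+\eta_j$. The ratio $f_0/f_1$ has mean at most one under $f_1$, so

$$\mathbb E\,e^{-S_j}\le e^{-dj}.\tag{5}$$

Iterating (1) gives $\Lambda_{\lambda+j-1}=e^{S_j}\big(\Lambda_{\lambda-1}+\rho\sum_{i=0}^{j-1}e^{-S_i}\big)$. Therefore

$$\rho\,e^{S_j}\le\Lambda_{\lambda+j-1}\le We^{S_j}\quad(j\ge1),\qquad W=\Lambda_{\lambda-1}+\rho\sum_{i\ge0}e^{-S_i}.\tag{6}$$

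The variable $W$ does not depend on $b$, and it is almost surely finite by (5).

**Lemma 1.**

(a) Almost surely, $\nu/b\to1/a$ as $b\to\infty$.

(b) For every $p>0$ there is a constant $C_p$ such that $\mathbb E[(\nu-\lambda)_+^p\mid\mathcal G]\le C_pb^p$ for all $b\ge1$.

*Proof.* By (6) and the strong law, $n^{-1}\log\Lambda_n\to a>0$ almost surely. So $\nu$ is finite. It tends to infinity with $b$ because each $\Lambda_n$ is finite. Dividing $\log\Lambda_{\nu-1}<b\le\log\Lambda_\nu$ by $\nu$ proves (a).

If $\nu-\lambda\ge j\ge1$, then $\rho e^{S_j}<e^b$ by (6). Markov's inequality and (5) give

$$\mathbb P(\nu-\lambda\ge j\mid\mathcal G)\le\rho^{-1}e^{b-dj}.$$

For $t\ge1/d$ and $b\ge1$, taking $j=\lceil tb\rceil$ yields $\mathbb P(\nu-\lambda\ge tb\mid\mathcal G)\le\rho^{-1}e^{1-dt}$. Integrating this tail proves (b). ∎

### 5.2. False alarm and regularity

By symmetry it suffices to treat sensor 1.

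*Proof of Theorem 1.* When $\Lambda_n$ is the true posterior odds, the posterior probability of $\{\lambda>n\}$ is at most $\alpha$ on $\{\nu=n\}$. Summing over $n$ bounds the false alarm probability by $\alpha$. Thus $\mathbb P(\tilde\nu_1<\lambda_1)\le\alpha$. Likewise $\mathbb Q(\nu_1<\lambda_1)\le\alpha$, where $\mathbb Q$ is the law under which sensor 2 never fails. Consequently

$$\mathbb P(\nu_1<\min(\lambda_1,\lambda_2))=\sum_ne^{-dn}\,\mathbb Q(\nu_1=n<\lambda_1)\le\alpha.$$

Now suppose $\bar\nu_1<\lambda_1$. If $\nu_1>\nu_2$, then $\tilde\nu_1<\lambda_1$. Otherwise $\bar\nu_1=\nu_1\le\bar\nu_2$, and either $\nu_1<\min(\lambda_1,\lambda_2)$ or the event defining $\xi_1$ occurs. Add the three probabilities. ∎

*Proof of Theorem 2.* By Lemma 1(a), $\bar\nu_1\ge\min(\nu_1,\tilde\nu_1)\to\infty$ almost surely. Hence $\xi_1\le\mathbb P(\bar\nu_1\le\lambda_1)\to0$. ∎

### 5.3. Ties

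The next lemma is used only to express the delay of sensor 2 in terms of $\delta_\alpha$.

**Lemma 2.** If the model is not degenerate, then $\mathbb P(\nu_1=\nu_2)\to0$ as $\alpha\to0$. If it is degenerate, then $\mathbb P(\nu_1=\nu_2)\ge\rho^2$ for every $\alpha$.

*Proof.* In a degenerate model, the statistics of $\nu_1$ and $\nu_2$ coincide on $\{\lambda_1=\lambda_2=1\}$. This event has probability $\rho^2$.

If $q(X)\ne q(Y)$, then $\nu_1/\nu_2\to a_2/a_1\ne1$ almost surely, and the claim follows. In the remaining nondegenerate case, we may assume by symmetry that $\log\ell^X$ is not constant under $f_1^X$. We show that a tie forces the walk of sensor 1 to be near $b$ at a time chosen without looking at $X$, and that this is unlikely.

Let $S$ and $W$ belong to $\nu_1$, and put

$$N=(\nu_2-\lambda_1+1)_+,\qquad c=b-\log\rho>0,\qquad\tau=\inf\{j:S_j\ge c\}.$$

On $\{\nu_1=\nu_2\ge\lambda_1\}$, the inequalities (6) give $S_N\ge b-\log W$ and $N\le\tau$. The latter implies $S_N\le S_\tau$. So, for $K>0$,

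$$\mathbb P(\nu_1=\nu_2)\le\mathbb P(\nu_1<\lambda_1)+\mathbb P(\log W>K)+\mathbb P(S_\tau>b+K)+\mathbb P(|S_N-b|\le K).\tag{7}$$

We let $b\to\infty$ and then $K\to\infty$. The first two terms vanish, by Lemma 1(a) and the finiteness of $W$.

*Third term.* Restart the walk at its first visit to a given interval of length one. This shows that its expected number of visits to that interval is at most $\sum_{j\ge0}\mathbb P(S_j\le1)$, which is at most $e/\rho$ by (5). Splitting according to the interval $[c-i-1,c-i)$ that contains $S_{\tau-1}$, we obtain

$$\mathbb P(S_\tau>b+K)\le\frac e\rho\sum_{i\ge0}\mathbb P(\eta_1>K+\log\rho+i).$$

The right side does not depend on $b$. It tends to zero as $K\to\infty$ because $\eta_1$ is integrable.

*Fourth term.* Condition on $\lambda_1$, $\lambda_2$ and the entire sequences $Y$ and $Z$. Then $N$ is fixed, and $S_N$ is a constant plus $N$ independent copies of $\log\ell^X$ under $f_1^X$. This variable is not constant, so its characteristic function satisfies $|\varphi(t)|<1$ for all but countably many $t$. Since

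$$\mathbf 1\{|x|\le1\}\le\frac{4(1-\cos x)}{x^2}=2\int_{-1}^1(1-|t|)e^{itx}\,dt,$$

taking $x=(S_N-b)/K$ gives

$$\mathbb P(|S_N-b|\le K)\le2\,\mathbb E\int_{-1}^1|\varphi(t/K)|^N\,dt.$$

As $b\to\infty$, $N\to\infty$ almost surely, and the right side tends to zero by bounded convergence. ∎

### 5.4. Delay

*Proof of Theorem 3.* Let $A=\{\nu_1>\nu_2\}$. By (2),

$$\bar\nu_1=\nu_1\ \text{ off }A,\qquad\tilde\nu_1\le\bar\nu_1\le\max(\tilde\nu_1,\nu_1)\ \text{ on }A.\tag{8}$$

Since $a_1>\tilde a_1$, Lemma 1(a) shows that both bounds on $A$ are asymptotic to $b/\tilde a_1$. Thus, although $A$ varies with $b$,

$$\frac{(\bar\nu_1-\lambda_1)_+^m}{b^m}-\frac{\mathbf 1_{A^c}}{a_1^m}-\frac{\mathbf 1_A}{\tilde a_1^m}\longrightarrow0\quad\text{almost surely}.$$

By (8) and Lemma 1(b) with $p=2m$, the left side is bounded in $L^2$ for $b\ge1$. It is therefore uniformly integrable, and

$$b^{-m}\,\mathbb E(\bar\nu_1-\lambda_1)_+^m=\frac{1-\delta_\alpha}{a_1^m}+\frac{\delta_\alpha}{\tilde a_1^m}+o(1).\tag{9}$$

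The main term is at least $a_1^{-m}$, and $\mathbb P(\bar\nu_1\ge\lambda_1)\to1$ by (8) and Lemma 1(a). Dividing by this probability proves (3).

Exchanging the sensors proves (4) with $\mathbb P(\nu_1\ge\nu_2)$ in place of $\delta_\alpha$. The right side of (4) exceeds this corrected expression by

$$\mathbb P(\nu_1=\nu_2)\,\big(\tilde a_2^{-m}-a_2^{-m}\big)\,|\log\alpha|^m.$$

By Lemma 2, this is $o(|\log\alpha|^m)$ exactly when the model is not degenerate.

Finally, consider the second expression for the delay in Definition 2. The event $\{\lambda_u=k,\ \bar\nu_u\ge k\}$ lies in the $\sigma$-field $\mathcal G$ of sensor $u$, and $\bar\nu_u\le\max(\nu_u,\tilde\nu_u)$. So Lemma 1(b) gives $D_m^{(k)}(\bar\nu_u)\le2C_mb^m$ for every $k$. Hence

$$\sum_k\mathbb P(\lambda_u=k)D_m^{(k)}(\bar\nu_u)-\mathbb E(\bar\nu_u-\lambda_u)_+^m=\sum_k\mathbb P(\lambda_u=k,\ \bar\nu_u<k)\,D_m^{(k)}(\bar\nu_u)=o(b^m),$$

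and the two expressions have the same asymptotics. ∎

## 6. Examples

*Unequal private links.* If $q(X)>q(Y)$, Lemma 1(a) gives $\delta_\alpha\to0$. Then $D_m(\bar\nu_1)\sim(|\log\alpha|/a_1)^m$ and $D_m(\bar\nu_2)\sim(|\log\alpha|/\tilde a_2)^m$. To first order, the whole benefit of the common link goes to the sensor with the more informative private link.

*Identical Gaussian private links.* Symmetry gives $2\delta_\alpha=1-\mathbb P(\nu_1=\nu_2)$, so $\delta_\alpha\to1/2$ by Lemma 2. Each delay moment is asymptotic to the average of the two single-change values.

*A degenerate model.* Let $X$ and $Y$ be uniform on $[0,2]$ before their changes and uniform on $[0,1]$ afterwards. Both post-change log-likelihood ratios equal $\log2$. Formula (3) holds, but (4) fails and needs the corrected weight.

*The false alarm convention.* Suppose an alarm at time $\lambda_1$ were counted as false. The event $\{\lambda_1=1<\lambda_2,\ \nu_1=1\}$ would then be a false alarm but not a confusion. Its probability is $\rho e^{-d}\,\mathbb P(\eta_1\ge b-\log\rho)$. For $f_1^X(x)\propto x^{-3}$ and $f_0^X(x)\propto x^{-3}e^{-x}$ on $[1,\infty)$, the information is finite and this probability is at least of order $b^{-2}$. No bound of the form $C\alpha+\xi_1$ could then hold.

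## 7. Discussion and Conclusions

Formula (3) follows from two pairs of inequalities. The pair (6) places each statistic between multiples of an exponentiated random walk. The pair (8) places the interacting rule between two rules of the same sensor. The other sensor enters only through the event $A$, so the dependence between the two tests never has to be estimated. There are no separate upper and lower bounds on the expected delay, and no change of measure or estimate of the confusion probability is needed. The sensors have to be compared only in Lemma 2, which settles when (4) may be written with the same weight.

The results concern two sensors, with the prior and the densities fixed as $\alpha\to0$. Theorem 2 gives no rate, and in particular it does not assert that $\xi_u=O(\alpha)$. Conditions for such a rate are studied in [2]. We make no claim about optimality or about the extension to general networks discussed in [1].
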